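\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[margin=1.15in]{geometry}
\usepackage[many]{tcolorbox}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Mone}{\calM^{\textnormal{\textsc{one}}}}
\newcommand{\nap}{\mathsf{NAP}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\tow}{\operatorname{tow}}
\newtcolorbox{panel}[1]{colback=#1,colframe=white,boxrule=0pt,sharp corners,breakable}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Optimal Statistical Contracts\\ under Selective Reporting}
\author{Claude}
\date{Autonomous unpublished manuscript}

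\begin{document}
\maketitle

\begin{abstract}
A principal divides a budget $B$ among agents who run costly trials in private and submit whichever results they like. The principal knows neither how many agents experimented nor how many trials they ran. We determine the optimal contracts that deter null agents and control the share of the payout that they receive, when p-values have nonincreasing densities.

If the error level $\Delta$ is fixed in advance, a uniformly optimal contract exists: fund an agent on a single trial with $p\le\Delta c/B$, where $c$ is the cost of the trial. Every strategy under every other valid contract is matched by a strategy under this one that, for all alternatives at once, obtains at least as much expected funding from no more expected trials.

If the level is chosen post hoc from a range of ratio $K$, replication becomes necessary. The optimal cost overhead is $\log^*K+O(1)$ among monotone contracts and $\Theta(\sqrt{\log^*K})$ among all contracts, where $\log^*$ is the iterated logarithm. The monotone optimum is attained, up to the additive constant, by using each agent's $k$-th best result with $k=\log^*K+7$. In multiple testing, these replications take the place of the Benjamini--Yekutieli logarithmic correction.
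\end{abstract}

\section{Introduction}

We study resource allocation when the evidence is gathered out of the principal's sight. Agents cannot fabricate a result. They can, however, repeat an experiment, stop when they please, and withhold anything unfavorable. The following situations are typical.

\begin{example}
A pharmaceutical company offers development funding to startups. It hears only from those whose pilot studies went well, and it cannot tell how many pilots each of them ran before the ones it is shown.
\end{example}

\begin{example}
A platform promotes products that do well in tests commissioned by their developers. The testing service certifies each outcome, but a developer can buy as many tests as it wants and forward only some of the certificates.
\end{example}

Chugg, Jordan, and Ramdas~\cite{CJR} introduced multi-agent statistical contracts along with three goals for them: null deterrence, control of the null allocation rate (NAR), and post-hoc risk control. Their main model has agents commit before any data are drawn. For agents who look first, they give a wrapper which needs the full pool of eligible agents to be known and which can fail to deter nulls. This leaves open what can be guaranteed when experimentation is hidden, and which contract is then best.

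We answer both questions. The guarantees rest on a simple observation. Hidden trials still cost money, and in equilibrium the agents' expected spending cannot exceed the budget for which they compete. The budget can therefore stand in for the unknown pool. Most of our work concerns optimality.

\paragraph{Contributions.}
Section~\ref{sec:contract} sets out the contract and shows that, once results can be withheld, evidence can only accumulate additively. Our main results are as follows.
\begin{enumerate}
\item Section~\ref{sec:fixed} gives a uniformly optimal contract for a fixed level (Theorem~\ref{thm:one}). It compares a single p-value with a threshold. Nothing is gained by pooling studies, requiring replications, or combining evidence across agents. The result is exact, and it covers adaptive strategies and trials of different costs. The proof converts an arbitrary strategy into one for the threshold contract without knowing the alternative.
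\item Section~\ref{sec:posthoc} finds the price of leaving the level open over a range of ratio $K$ (Theorem~\ref{thm:price}). If smaller p-values may never hurt an agent, the optimal overhead lies between $\log^*K-4$ and $\log^*K+7$. Without that restriction it is $\Theta(\sqrt{\log^*K})$. Thus no constant overhead suffices for all $K$, although five replications are enough for $K\le10^6$.
\item Section~\ref{sec:multi} turns these bounds into multi-agent mechanisms that deter nulls and control post-hoc risk with no knowledge of the pool. It also proves converses, both for an open level and for an open number of discoveries (Theorem~\ref{thm:multi}).
\end{enumerate}

\paragraph{Setting and preliminaries.}
Agents are indexed by $i\in\mathbb N$. There is a countable menu of trial designs $d$, with public costs $c_d\in[c_0,B]$, where $c_0>0$ and $B<\infty$. A trial of \emph{type} $(i,d)$ produces a p-value $p$ and a verifiable \emph{record} $(i,d,p)$.

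A \emph{state} assigns to each type a nonincreasing probability density $f_{i,d}$ on $[0,1]$. Given the state, trials are independent, and those of type $(i,d)$ have density $f_{i,d}$. This includes one-sided tests in continuous families with monotone likelihood ratio. The power function $\beta_{i,d}(\alpha)=\int_0^{\min\{\alpha,1\}}f_{i,d}$ is concave. Agent $i$ is \emph{null} if $f_{i,d}\equiv1$ for all $d$. We write $N$ for the set of null agents, and $\E_0$ for expectation in the state where everyone is null.

Logarithms are natural. Let $\tow(0)=1$ and $\tow(j+1)=e^{\tow(j)}$, and put $\log^*K=\min\{j:\tow(j)\ge K\}$.

\section{Related Work}

\paragraph{Statistical contracts.}
Setting the size of a test to the ratio of cost to reward is due to Tetenov~\cite{Tet}. Bates et al.~\cite{BJSS} characterize deterrent contracts by e-values, and show that the Neyman--Pearson test is the agent's best choice for one trial. They later use the agent's incentives to bound false positives~\cite{BJSS2}. Viviano et al.~\cite{VWN} relate multiplicity corrections to research costs. Chugg, Ghosh, and Ramdas~\cite{CGR} characterize sequential contracts by e-processes when the principal sees every observation. The form of our threshold rule is therefore familiar. What is new is that it dominates every contract based on any number of selectively reported trials.

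\paragraph{Hidden experimentation.}
Felgenhauer and Schulte~\cite{FS}, Herresthal~\cite{Her}, and Dai et al.~\cite{DFP} study persuasion of a Bayesian receiver by an agent who experiments in secret. Gao~\cite{Gao} shows, in a large-sample disclosure game, that only the outcomes with the greatest likelihood ratios matter. That finding is close in spirit to Theorem~\ref{thm:one}, which is a finite-sample and prior-free statement. McCloskey and Michaillat~\cite{MM} calibrate a critical value for a researcher who reports the best of repeated tests. They take the single-test rule as given.

\paragraph{Combining p-values and multiple testing.}
Our threshold rule is a version of Tippett's minimum-p test. With complete reporting, Birnbaum~\cite{Bir} showed that no combination rule is best against all nonincreasing densities. Selective reporting reverses this conclusion. Our allocation regions are adapted from~\cite{CJR}, which builds on the e-BH procedure~\cite{WR}. Post-hoc levels were developed in~\cite{Gru,Kon}. The inequality that we call safety is a version of the one defining an e-detector~\cite{SRR}.

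\paragraph{Order statistics and iterated logarithms.}
For $n$ uniform variables and $2\le k\le n$, the statistic $(k-1)/p_{(k)}$ is unbiased for $n$, a fact used in distinct counting~\cite{Bey}. Theorem~\ref{thm:price} concerns what remains of this when $n$ is chosen by an adversary who watches the data. Bounds of order $\log^*$ obtained by repeatedly taking logarithms of a range also occur in differential privacy~\cite{BNSV}. We know of no earlier such bound for statistical contracts.

\section{Statistical Contracts with Selective Reporting}\label{sec:contract}

The interaction is the ex-post contract of~\cite{CJR}, except that trials may be repeated and their costs are paid whether or not they are reported.

\begin{panel}{blue!8!white}
\textbf{Statistical contract with selective reporting}
\begin{enumerate}[nosep,topsep=0.1cm]
\item The principal announces a budget $B$ and a mechanism $\calM$.
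\item The agents privately run as many trials as they wish, paying for each.
\item They submit a \emph{report}: any finite selection of their records, in any order.
\item The mechanism maps the report to allocations $A_i\ge0$ with $\|A\|_1\le B$. An agent with no record in the report receives nothing.
\end{enumerate}
\end{panel}

Mechanisms are deterministic, and all maps are measurable. A \emph{strategy} uses past records and independent randomness to choose the next trial type, or to stop and choose a report. If it never stops, the report is empty. A strategy describes the whole population, so it allows any communication or collusion.

A \emph{scenario} is a state together with a strategy, or a mixture of such pairs. Mixtures allow the state to be random and the agents to hold private information about it. Let $S_i$ be agent $i$'s spending, and put $S=\sum_iS_i$ and $S_N=\sum_{i\in N}S_i$.

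\paragraph{Null deterrence.}
We require, in every state and under every strategy,
\begin{equation}\tag{ND}\label{eq:nd}
\E[A_i]\le\E[S_i]\qquad\text{for all }i\in N.
\end{equation}

\paragraph{Risk control.}
The null allocation proportion is $\nap=\sum_{i\in N}A_i/\|A\|_1$, with $0/0=0$. A null agent with unlimited funds can imitate any report, so some limit on behavior is needed. Call a scenario \emph{affordable} if $\E[S]\le B$. Every Nash or Bayes--Nash equilibrium among risk-neutral agents is affordable, however many agents there are. Indeed, each may abstain, so $\E[S_i]\le\E[A_i]$. For $\Delta\in(0,1]$ we require
\begin{equation}\tag{NAR}\label{eq:nar}
\E[\nap]\le\Delta\qquad\text{in every affordable scenario.}
\end{equation}
A family $(\calM_\Delta)$ is \emph{post-hoc risk safe} if $\E[\sup_\Delta\nap(\calM_\Delta)/\Delta]\le1$ in every affordable scenario. Appendix~\ref{app:even} considers the narrower class of scenarios in which the agents break even.

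\begin{remark}
It is asked in~\cite{CJR} whether an entry fee can deter null agents who see their data for free but do not know what the others will do. It cannot usefully do so if the agent's beliefs about the others are independent of its own type and data. Let $g$ be its expected allocation given its report. A null agent enters whenever $g$ exceeds the fee, so deterrence forces $g$ to be at most the fee almost everywhere. Then non-null agents cannot profit either. This is why \eqref{eq:nd} counts the cost of the trials.
\end{remark}

\paragraph{Evidence adds.}
Call a function $G\ge0$ of the report \emph{safe} if $\E_0[G]\le\E_0[S]$ under every strategy. In the sequential contracts of~\cite{CGR}, e-values from successive trials can be multiplied. The next lemma, with $w=0$, says that a bounded safe function is dominated by a cost-weighted \emph{sum} of conditional e-values. A \emph{history} $h$ is a finite list of records.

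\begin{lemma}\label{lem:add}
Suppose $0\le G\le y$ and $\E_0[G]\le w+\E_0[S]$ under every strategy. There is a function $z$ from histories to $[0,y]$, unaffected by reordering, such that:
\begin{enumerate}[nosep,topsep=0.1cm]
\item $z(\emptyset)\le w$, and $G(h')\le z(h)$ for every report $h'$ drawn from $h$;
\item adding a record never decreases $z$;
\item $\int_0^1\big[z(h,(i,d,p))-z(h)\big]\,dp\le c_d$ for every $h$ and $(i,d)$.
\end{enumerate}
\end{lemma}

The function $z$ is the value of the null agents' optimal stopping problem. The proof is in Appendix~\ref{app:proofs}.

\section{A Uniformly Optimal Contract}\label{sec:fixed}

Fix $\Delta\in(0,1]$. When $\Delta=1$, condition \eqref{eq:nar} is vacuous and only null deterrence is imposed.

\begin{panel}{pink}
\textbf{Single-result mechanism $\Mone_\Delta$}
\begin{enumerate}[nosep,topsep=0.1cm]
\item Agent $i$ qualifies if it submits a record $(i,d,p)$ with $p\le\Delta c_d/B$.
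\item If any agents qualify, they share $B$ equally. Otherwise nothing is allocated.
\end{enumerate}
\end{panel}

Let $T_{i,d}$ denote the number of trials of type $(i,d)$ that are run.

\begin{theorem}\label{thm:one}
The mechanism $\Mone_\Delta$ satisfies \eqref{eq:nd} and \eqref{eq:nar}. Let $\calM$ be any mechanism satisfying both, and let $\sigma$ be any strategy. There is a strategy $\sigma^*$ such that, simultaneously in every state,
\begin{equation}\label{eq:dom}
\E_{\sigma^*}\big\|A(\Mone_\Delta)\big\|_1\ \ge\ \E_{\sigma}\big\|A(\calM)\big\|_1
\qquad\text{and}\qquad
\E_{\sigma^*}[T_{i,d}]\le\E_\sigma[T_{i,d}]\ \text{ for all }(i,d).
\end{equation}
\end{theorem}

Because $\sigma^*$ does not depend on the state, it is available to agents who are unsure of their own quality and learn as they experiment. Hence $\Mone_\Delta$ maximizes the attainable profit of a lone agent, or of the population acting jointly, under every prior. In particular, a lone agent who knows the state can profit under some valid contract if and only if $B\beta_{i,d}(\Delta c_d/B)>c_d$ for some design $d$.

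The theorem follows from a statement about safe functions.

\begin{proposition}\label{prop:sim}
Let $G$ be safe with $0\le G\le y$. Say that a trial of design $d$ \emph{wins} if $p\le c_d/y$. For every strategy $\sigma$ there is a strategy $\sigma^*$ such that, in every state, $\sigma^*$ submits a winning record with probability at least $\E_\sigma[G]/y$, and $\E_{\sigma^*}[T_{i,d}]\le\E_\sigma[T_{i,d}]$ for all $(i,d)$.
\end{proposition}

\begin{proof}
Take $z$ from Lemma~\ref{lem:add} with $w=0$ and divide it by $y$, so that $0\le z\le1$ and $z(\emptyset)=0$. By conditioning on its independent randomness, we may assume that $\sigma$ is deterministic. The strategy $\sigma^*$ runs $\sigma$ on a \emph{virtual} history $h$, which starts empty.

\emph{Construction.}
If $\sigma$ stops at $h$, then $\sigma^*$ stops and submits nothing. Otherwise let $(i,d)$ be the type that $\sigma$ chooses. Write $(h,p)$ for $h$ extended by $(i,d,p)$, and set
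\[
\alpha=\min\{1,c_d/y\},\qquad \psi(p)=z(h,p)-z(h).
\]
Then $0\le\psi\le1-z(h)$ and $\int_0^1\psi\le\alpha$. Run a trial of type $(i,d)$, with p-value $X$, and proceed as follows.
\begin{enumerate}[nosep,topsep=0.1cm]
\item If $X\le\alpha$, stop and submit this record.
\item Otherwise set $Y=X$ with probability $1-\psi(X)$. With the remaining probability, draw $Y$ from the density on $[0,\alpha]$ proportional to $1-\psi$.
\item With probability $z(h)/(1-\psi(Y))$, discard $Y$ and remain at $h$. Otherwise move to $(h,Y)$.
\end{enumerate}
None of these steps refers to the state.

\emph{One trial.}
Fix a state, let $f=f_{i,d}$, and suppose $z(h)<1$. Put $u=\int_0^\alpha(1-\psi)$. Since $\int_0^1\psi\le\alpha$, we have $\int_\alpha^1\psi\le u$. If $u=0$, the redraw in step 2 has probability zero.

On the event that the trial does not win, $Y$ has subprobability density at most $(1-\psi)f$. For $p>\alpha$ this holds with equality. For $p\le\alpha$ and $u>0$, monotonicity of $f$ bounds the density by
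\[
\frac{1-\psi(p)}{u}\int_\alpha^1\psi f\ \le\ (1-\psi(p))f(\alpha)\ \le\ (1-\psi(p))f(p).
\]
Therefore a discard has probability at most $z(h)$. A move to $(h,p)$ has density at most
\[
(1-\psi(p)-z(h))f(p)=(1-z(h,p))f(p).
\]
In particular, almost surely every virtual history reached has $z<1$. Summing over the number of discards shows that the expected number of trials at $h$ is at most $1/(1-z(h))$, and that the next virtual history has density at most
\begin{equation}\label{eq:kernel}
\frac{1-z(h,p)}{1-z(h)}\,f(p).
\end{equation}

\emph{All trials.}
Let $\mu_n$ be the law of the first $n$ records under $\sigma$, restricted to the event that it runs at least $n$ trials. Let $\mu_n^*$ be the corresponding measure for the virtual history. The ratios in \eqref{eq:kernel} telescope, giving
\[
d\mu_n^*\le(1-z)\,d\mu_n .
\]
Hence
\[
\E_{\sigma^*}[T_{i,d}]\le\sum_{n\ge0}\int\frac{\ind{\sigma(h)=(i,d)}}{1-z(h)}\,d\mu_n^*(h)\le\E_\sigma[T_{i,d}].
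\]
Let $\tau$ be the number of trials under $\sigma$ and $H$ its final history. If $\sigma^*$ never wins, then almost surely it either stops at a virtual history shorter than $n$ or reaches one of length $n$. So the probability of never winning is at most
\[
\E_\sigma\big[(1-z(H))\ind{\tau<n}\big]+\Prob_\sigma(\tau\ge n)=1-\E_\sigma\big[z(H)\ind{\tau<n}\big].
\]
Let $n\to\infty$. We have $z(H)\ge G/y$ when $\tau<\infty$, and $G=0$ on the empty report. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By a union bound over its trials, a null agent $i$ qualifies with probability at most $\Delta\E[S_i]/B$. This gives \eqref{eq:nd}, and also $\E[\nap]\le\Delta\E[S_N]/B$, which gives \eqref{eq:nar}.

Put $y=B/\Delta$. By Proposition~\ref{prop:sim}, it suffices to find a safe $G\le y$ with $G/y\ge\|A(\calM)\|_1/B$. If $\Delta=1$, take $G=\|A(\calM)\|_1$, which is safe by \eqref{eq:nd}. If $\Delta<1$, take $G=y\ind{A(\calM)\ne0}$.

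Suppose this last $G$ is not safe. Then, with everyone null, some strategy obtains funding with probability $a$ at expected spending $s<ay$. Run independent copies of it until one yields a report that would be funded, and submit that report. Before each copy, give up with probability $1-\gamma$. The expected number of copies is $x=\gamma/(1-\gamma(1-a))$, which takes every value in $[0,1/a]$ as $\gamma$ ranges over $[0,1]$. The expected spending is $sx$, and $\E[\nap]=ax$. The choice $x=\min\{1/a,B/s\}$ is affordable and gives $\E[\nap]>\Delta$, contradicting \eqref{eq:nar}.
\end{proof}

\begin{remark}[Scope]
The same proof applies if records contain raw data whose likelihood ratio is a nonincreasing function of the p-value. One replaces Lebesgue measure by the null law, and $[0,\alpha]$ by the rejection region. Theorem~\ref{thm:one} compares total allocations and feasible strategies. It does not assert that competing agents will play $\sigma^*$, and it places no value on spreading the budget. The next section lets the principal choose the split.
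\end{remark}

\section{Post-Hoc Risk Control via Replication}\label{sec:posthoc}

The single-result mechanism is tuned to one number, $y=B/\Delta$. A principal who chooses $\Delta$ after seeing the report needs a standard of evidence that works for many values of $y$ at once. So does a principal who has not decided how many agents to fund. We first solve this problem for one agent, dropping the index $i$.

\subsection{The optimal overhead}

Let $F$ be a safe function of the agent's report. The \emph{cost of reaching} $y$ is the infimum of $\E[S]$ over strategies whose report satisfies $F\ge y$ almost surely. Define
\begin{equation}\label{eq:price}
\pi(y)=\inf_d\frac{c_d}{\beta_d(c_d/y)}.
\end{equation}
In every state, $\pi(y)$ is the smallest cost of reaching $y$ under any safe $F$. It is the cost under $F=y\ind{\text{some record has }p\le c_d/y}$. Conversely, Proposition~\ref{prop:sim} applied to $y\ind{F\ge y}$ gives $1\le\sum_d\E[T_d]\beta_d(c_d/y)\le\E[S]/\pi(y)$.

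Now fix $0<y_-<y_+$ and put $K=y_+/y_-$. The \emph{overhead} of $F$ is the supremum, over all states and all $y\in[y_-,y_+]$, of the cost of reaching $y$ divided by $\pi(y)$. We call $F$ \emph{monotone} if lowering a p-value never lowers $F$.

\begin{panel}{pink}
\textbf{Replication statistic $F^{(k)}$}
\begin{enumerate}[nosep,topsep=0.1cm]
\item Give a record $(d,p)$ the weight $W=\min\{c_d/p,\,y_+\}\,\ind{c_d/p\ge y_-}$.
\item Sort the weights as $W_{(1)}\ge W_{(2)}\ge\cdots$, padding with zeros, and set $F^{(k)}=W_{(k)}$.
\end{enumerate}
\end{panel}

Thus the agent reaches $y$ by showing $k$ results, any one of which would have sufficed had $y$ been announced in advance.

\begin{theorem}\label{thm:price}
Let $K>1$.
\begin{enumerate}[nosep,topsep=0.1cm]
\item For $k=\log^*K+7$, the statistic $F^{(k)}$ is monotone and safe, and has overhead at most $k$.
\item There is a safe $F$ with overhead $O(\sqrt{\log^*K})$, with a universal constant.
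\item Suppose there is one design, of cost $c\le y_-$, and that $\E_0[F]\le y_-+\E_0[S]$ under every strategy. Then $F$ has overhead at least $\frac14\sqrt{(\log^*K-4)_+}$. If $F$ is monotone, its overhead is at least $\log^*K-4$.
\end{enumerate}
The bounds in part 3 persist if $y$ is restricted to any set that meets every interval $[u,2u]\subseteq[y_-,y_+]$.
\end{theorem}

The iterated logarithm arises as follows. A null agent can be lucky on any of $\log K$ scales, so a first result can be credited with only about a $1/\log K$ fraction of its weight. Between that credit and the weight itself lie only $\log\log K$ scales. A second result in this window can therefore be credited with about a $1/\log\log K$ fraction, and so on.

For the upper bound we record these fractions in a sequence $0<\lambda_1<\dots<\lambda_k=1$. With $\max\emptyset=0$, define
\[
J(\lambda)=\int_0^\infty\max\big\{\lambda_j:\ j\ge2,\ \log(\lambda_j/\lambda_{j-1})>s\big\}\,ds.
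\]

\begin{lemma}\label{lem:ladder}
For $k=\log^*K+7$ there is such a sequence with
\begin{equation}\label{eq:ladder}
\lambda_1(1+\log K)+J(\lambda)\le1.
\end{equation}
\end{lemma}

Lemma~\ref{lem:ladder} and part 2 of the theorem are proved in Appendix~\ref{app:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:price}, part 1]
Monotonicity is clear. Repeating design $d$ until $k$ records have $p\le c_d/y$ costs $kc_d/\beta_d(c_d/y)$ in expectation, which bounds the overhead.

For safety, take $\lambda$ satisfying \eqref{eq:ladder}, and compute
\[
Z=\max_{j\le k}\lambda_jW_{(j)}
\]
from all the trials run so far. This process starts at zero, never decreases, and dominates $F^{(k)}$ on every available report. It suffices to show that a null trial of cost $c$ raises $Z$ by at most $c$ in conditional expectation.

The new weight $W$ satisfies $\Prob(W\ge t)\le c/t$ for $t>0$, and $\E[W]\le c(1+\log K)$. For $j\ge2$, the new $j$-th largest weight is $\max\{W_{(j)},\min\{W,W_{(j-1)}\}\}$, and $W_{(j-1)}\le Z/\lambda_{j-1}$. The increase in $Z$ is therefore at most $\lambda_1W+D$, where
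\begin{equation}\label{eq:D}
D=\Big(\max_{j\ge2}\lambda_j\min\{W,\,Z/\lambda_{j-1}\}-Z\Big)_+ .
\end{equation}
If $Z=0$ then $D=0$. Otherwise, the maximum in \eqref{eq:D} exceeds $t$ only if $\lambda_jW>t$ for the largest $j$ with $Z\lambda_j/\lambda_{j-1}>t$. Substituting $t=Ze^s$, we obtain
\begin{equation}\label{eq:ED}
\E[D]\le\int_Z^\infty\frac ct\,\max\big\{\lambda_j:\ j\ge2,\ Z\lambda_j/\lambda_{j-1}>t\big\}\,dt=cJ(\lambda).
\end{equation}
Now \eqref{eq:ladder} bounds the expected increase by $c$. Summing over trials gives $\E_0[F^{(k)}]\le\E_0[S]$.
\end{proof}

\begin{remark}
Any sequence satisfying \eqref{eq:ladder} will do. The choice $\lambda=(0.007,0.08,0.27,0.58,1)$ has $J(\lambda)<0.892$, so $k=5$ suffices for $K\le10^6$. The choice $(0.0002,0.03,0.14,0.34,0.63,1)$ shows that $k=6$ suffices for $K\le10^{100}$. The safety proof uses only that each null p-value is valid conditionally on the past.
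\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:price}, part 3]
Apply Lemma~\ref{lem:add} to $\min\{F,y_+\}$ with $w=y_-$, obtaining $z$. We construct independent p-values that are all significant at some level $y$, but on which $z$ is likely to stay below $y$.

\emph{Nested windows.}
Start with $[a_0,b_0]=[y_-,y_+]$, and write $L_j=\log(b_j/a_j)$. Suppose the laws of $X_1,\dots,X_{j-1}$ have been chosen and $L:=L_{j-1}\ge64$. For an independent uniform variable $U$ on $[0,1]$, let
\[
q(t)=\Prob\big(z(X_1,\dots,X_{j-1},U)-z(X_1,\dots,X_{j-1})>t\big).
\]
Lemma~\ref{lem:add} gives $\int_0^\infty q\le c$. Hence some $t_j\in[a_{j-1},a_{j-1}e^{L/2}]$ satisfies $t_jq(t_j)\le2c/L$. Set
\[
a_j=2t_j,\qquad b_j=t_j\sqrt L,\qquad X_j\sim\mathrm{Uniform}[0,c/b_j],
\]
with $X_j$ independent of its predecessors. Since $2\le\sqrt L\le e^{L/2}$, the windows are nested, and so $c/b_j\le1$. The density of $X_j$ is at most $b_j/c$. Thus $X_j$ raises $z$ by more than $t_j$ with probability at most
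\[
\frac{b_j}{c}\,q(t_j)\le\frac{2}{\sqrt{L_{j-1}}}=:\varepsilon_j .
\]
Stop at the first $M$ with $L_M<64$.

\emph{Number of steps.}
For $1\le j\le M$ we have $L_{j-1}=4e^{2L_j}$. The numbers $\ell_j=3\max\{L_j,64\}$ therefore satisfy $\ell_{j-1}\le e^{\ell_j}$, and $\ell_M=192\le\tow(3)$. It follows that $\log K\le\tow(M+3)$, and so $M\ge\log^*K-4$. If $M=0$ there is nothing to prove.

Otherwise $b_M\ge4a_M$, and we may pick a permitted level $y\in[2a_M,4a_M]$. If the first $n$ increments of $z$ are at most $t_1,\dots,t_n$, then $z\le y_-+\sum_{j\le n}t_j\le a_n<y$. Also $\varepsilon_M\le1/4$, and $\varepsilon_j\le\varepsilon_{j+1}/2$ because $L_{j-1}\ge4L_j$. A union bound gives
\begin{equation}\label{eq:chain}
\Prob\big(z(X_1,\dots,X_n)\ge y\big)\le2^{n-M-1},\qquad0\le n\le M.
\end{equation}
Below, $T$ is the number of trials run by a strategy that reaches $y$ almost surely.

\emph{Monotone $F$.}
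Let the p-values be uniform on $[0,c/y]$, so that $\pi(y)=c$. Since $y\le b_j$, the $j$-th p-value can be coupled to be at least $X_j$, for each $j\le M$. By monotonicity, $T\le n$ then implies $z(X_1,\dots,X_n)\ge y$. Hence
\[
\E[T]\ge\sum_{n=0}^M(1-2^{n-M-1})\ge M.
\]

\emph{General $F$.}
Let the p-values follow the equal mixture of the laws of $X_1,\dots,X_M$. Its density is nonincreasing and supported in $[0,c/y]$, so again $\pi(y)=c$. Put $n=\lfloor\sqrt M\rfloor$. With probability at least $1-n^2/(2M)\ge1/2$, the first $n$ trials come from distinct components. Conditionally on those components, they are distributed as a subcollection of $X_1,\dots,X_M$. Since $z$ ignores order and grows when records are added, \eqref{eq:chain} shows that $z<y$ on these trials with conditional probability at least $1/2$. Thus $\Prob(T>n)\ge1/4$ and $\E[T]\ge\sqrt M/4$.
\end{proof}

\subsection{Consequences for multi-agent allocation}\label{sec:multi}

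Let $F_i$ be a safe function of agent $i$'s submitted records, and let $\pi_i$ be the quantity \eqref{eq:price} for that agent. For $\Delta\in(0,1]$ define
\[
\Q_\Delta(F)=\big\{A\ge0:\ \|A\|_1\le B,\quad BA_i\le\Delta F_i\|A\|_1\text{ for all }i\big\}.
\]
This is the region $\Q_\Delta$ of~\cite{CJR}, with $F_i$ as the potential allocation and with the budget in place of the total cost of the pool. It contains an allocation of total $B$ exactly when $F_i\ge A_i/\Delta$ for every $i$. Under $F^{(k)}$, a funded agent can meet this requirement at cost at most $k\,\pi_i(A_i/\Delta)$, provided $A_i/\Delta\in[y_-,y_+]$.

\begin{theorem}\label{thm:multi}
\leavevmode
\begin{enumerate}[nosep,topsep=0.1cm]
\item If each $\calM_\Delta$ selects from $\Q_\Delta(F)$, then it satisfies \eqref{eq:nd}, and in every scenario
\[
\E\Big[\sup_\Delta\frac{\nap(\calM_\Delta)}{\Delta}\Big]\le\frac{\E[S_N]}{B}.
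\]
In particular, the family is post-hoc risk safe.
\item Conversely, fix $\Delta$ and suppose a mechanism has $\E[\nap]\le\Delta\E[S_N]/B$ in every scenario. Then there are safe $F_i$ such that, in every scenario, its allocation lies in $\Q_\Delta(F)$ almost surely. If agent $i$'s share is nonincreasing in its own p-values, $F_i$ can be taken monotone.
\item Suppose there is one design, and let $(\calM_\Delta)$ be any post-hoc risk safe family with $\Delta\in[\Delta_0/K,\Delta_0]\subseteq(0,1]$. For some $\Delta$ and some state, a lone agent must spend at least $\frac14\sqrt{(\log^*K-4)_+}\;\pi(B/\Delta)$ in expectation to be funded almost surely. If lowering a p-value never forfeits funding, the factor improves to $\log^*K-4$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Under $\Mone_\Delta$ the lone agent pays $\pi(B/\Delta)$. Parts 1 and 3 therefore show that the price of post-hoc risk control is $\log^*K+O(1)$ for monotone mechanisms and $\Theta(\sqrt{\log^*K})$ in general.

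\paragraph{False discovery rate.}
Suppose there is one design, $\Delta$ is fixed, and the budget is shared equally among $r\le m$ agents, where $m\le B/(\Delta c)$. Then $\nap$ is the false discovery proportion. The relevant levels are $B/(\Delta r)$, so $K=m$. With $k=\log^*m+7$, part 1 permits funding any $r$ agents whose $k$-th smallest p-values satisfy
\[
p_{i,(k)}\le\frac{\Delta\,r}{B/c}.
\]
These are the Benjamini--Hochberg thresholds~\cite{BH} for $B/c$ hypotheses, with no further correction. Using the best result alone would require dividing $F^{(1)}$ by $1+\log m$ to make it safe, in line with the Benjamini--Yekutieli correction~\cite{BY}. By part 2 and the last sentence of Theorem~\ref{thm:price}, any monotone procedure with the bound $\Delta\E[S_N]/B$ has overhead at least $\log^*m-4$ for some share $1/r$.

\section{Conclusion}

Hidden experimentation restricts statistical contracts enough that the optimal ones can be identified. When the stakes are fixed in advance, one sufficiently strong result is the best possible standard of evidence. When they are left open, the principal needs replication, though remarkably little of it.

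Several questions remain. Our optimality results rely on nonincreasing densities and on trials that can be repeated at a fixed cost. For $\Delta<1$, Theorem~\ref{thm:one} also uses that agents can tell whether a report will be funded, which excludes mechanisms with secret randomness. Finally, it would be useful to know how close the equilibria of competing agents come to the coordinated optimum.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
Let $z_0(h)$ be the maximum of $G$ over the reports that can be drawn from $h$. Define
\[
z_{n+1}(h)=\max\Big\{z_0(h),\ \sup_{i,d}\Big[\int_0^1z_n(h,(i,d,p))\,dp-c_d\Big]\Big\}.
\]
By induction, each $z_n$ is measurable, takes values in $[0,y]$, ignores order, and does not decrease when a record is added. Also $z_n\le z_{n+1}$. There are countably many types, so nearly optimal choices in the recursion can be made measurably. Hence $z_n(\emptyset)$ is the supremum of $\E_0[G-S]$ over strategies with at most $n$ trials, which is at most $w$. Put $z=\lim_nz_n$. Properties 1 and 2 pass to the limit. Property 3 follows from the recursion by monotone convergence.
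\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
Let $n=\log^*K\ge1$, $t_0=16$, and $t_{j+1}=\exp(\sqrt{t_j})$. Take the increasing sequence $1/t_n,\dots,1/t_0$, followed by six more terms with common ratio $16^{1/6}$. It has $n+7$ terms and ends at $1$.

Put $v_j=\sqrt{t_j}/4$. Then $v_1=e^2/4>\log4$, and $v_{j+1}=e^{2v_j}/4\ge e^{v_j}$ for $j\ge1$. So $v_n\ge\tow(n-1)\ge\max\{1,\log K\}$, which gives
\[
\lambda_1(1+\log K)=\frac{1+\log K}{16v_n^2}\le\frac18 .
\]
In $J(\lambda)$, the step from $1/t_{j+1}$ to $1/t_j$ contributes at most $(\log t_{j+1})/t_j=t_j^{-1/2}$. These terms sum to $0.25+0.1353\ldots+0.0248\ldots+\cdots<0.411$. The six final steps have the same ratio, so together they contribute at most $(\log16)/6<0.463$. The total is below $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}, part 2]
The construction rewards pairs of nearby weights, so that it can benefit from the birthday paradox. Define the weights using the range $[3y_-,3y_+]$. For weights $w\ge w'>0$, set
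\[
v(w,w')=v(w',w)=\frac{w'}{\max\{1,\log(w/w')\}^2},
\]
and set $v=0$ if either weight is zero. Let $V$ be the largest value of $v$ over pairs of distinct records, or zero if there is no pair.

Let $g_0=0$ and $g_{j+1}=e^{g_j/2}$. This sequence increases to infinity, and $\sum_je^{-g_j}<2$. Let $M$ be the least index with $g_M>\log K$. Once $g_j\ge6$ we have $g_{j+1}/4\ge e^{g_j/4}$, so $M\le\log^*K+O(1)$.

For $w\ge u>0$, the \emph{class of $w$ over $u$} is the $j$ with $\log(w/u)\in[g_j,g_{j+1})$. We will use the implication
\begin{equation}\label{eq:class}
w\text{ and }w'\text{ have the same class over }u\quad\Longrightarrow\quad v(w,w')\ge u.
\end{equation}
Indeed, if the class is $j$, then the numerator of $v$ is at least $ue^{g_j}$, and the denominator is at most $g_{j+1}^2=e^{g_j}$.

Apply Lemma~\ref{lem:ladder} with $e^{3M}$ in place of $K$. This gives $\lambda_1<\dots<\lambda_k=1$ with $3M\lambda_1+J(\lambda)\le1$ and $k=O(\sqrt M)$. Put $Y_1=V$. For $2\le j\le k$, let $Y_j$ be the $(j+1)$-th largest of the weights that are at most $V$, padding with zeros. Define
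\[
F=Y_k/3,\qquad Z=\max_{j\le k}\lambda_jY_j .
\]
No $Y_j$ decreases when a record is added.

\emph{Safety.}
It suffices to show that a null trial of cost $c$ raises $Z$ by at most $3c$ in conditional expectation. Suppose exactly $l$ of the current weights exceed $V$. If $l\ge1$, put $u=W_{(l)}>V$. By \eqref{eq:class}, these $l$ weights have distinct classes over $u$. Hence $l\le M$, and $W_{(i+1)}/u\ge e^{g_{l-i-1}}=g_{l-i}^2$ for $i<l$. Since $v(W_{(i)},W_{(i+1)})<u$, it follows that $\log(W_{(i)}/W_{(i+1)})>g_{l-i}$ for $i<l$. Therefore
\begin{equation}\label{eq:gaps}
\sum_{i\le l}\frac{W_{(i+1)}}{W_{(i)}}\le\sum_{j\ge0}e^{-g_j}<2 .
\end{equation}

Let $W$ be the new weight, and use primes for updated quantities. For any $w>0$, splitting according to whether $W\ge w$ gives
\[
\E[v(w,W)]\le c+\int_0^w\frac{c\,dt}{t\max\{1,\log(w/t)\}^2}=3c .
\]
Only pairs with an old weight above $V$ can raise $V$. So $\E[V'-V]\le3Mc$.

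For $j\ge2$ there are two cases. If no old weight lies in $(V,V']$, then $Y_j'\le\max\{Y_j,\min\{W,Y_{j-1}\}\}$. Otherwise, let $W_{(i)}$ be the largest old weight in that interval, so that $i\le l$. Then $W\ge V'\ge W_{(i)}$. Moreover, $Y_j'$ is at most the third largest weight not exceeding $V'$, which is at most $W_{(i+1)}$. With $D$ as in \eqref{eq:D}, both cases give
\[
Z'-Z\le\lambda_1(V'-V)+D+\sum_{i\le l}W_{(i+1)}\ind{W\ge W_{(i)}}.
\]
By \eqref{eq:ED} and \eqref{eq:gaps}, the expectation is at most $c\,(3M\lambda_1+J(\lambda)+2)\le3c$.

\emph{Overhead.}
Fix a state, a design $d$, and $y\in[y_-,y_+]$. Call a trial a \emph{hit} if $W\ge3y$. By concavity, a hit has probability $\beta_d(c_d/(3y))\ge\beta_d(c_d/y)/3$. Let $u$ be a median of the weight of a hit. Repeat design $d$ until two hits of weight at least $u$ share a class over $u$, and $k+1$ hits have weight at most $u$. At that point $V\ge u$ by \eqref{eq:class}, so $Y_k\ge3y$ and $F\ge y$.

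There are at most $M$ classes. For any distribution on them, the probability that $n$ independent draws are distinct is at most its value for the uniform distribution, by Maclaurin's inequality. That value is at most $e^{-n(n-1)/(2M)}$, so a repeat takes $O(\sqrt M)$ draws in expectation. Each of the two kinds of hit has conditional probability at least $1/2$. The expected number of hits needed is thus $O(\sqrt M)+2(k+1)=O(\sqrt M)$. By Wald's identity the expected spending is $O(\sqrt M)\,c_d/\beta_d(c_d/y)$. Take the infimum over $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Fix a state, and draw in advance an independent stream of p-values for each type. From agent $i$'s point of view, the other agents' streams are independent randomness. Every strategy thus induces a one-agent strategy for $i$.

\emph{Part 1.}
Safety gives $\E[F_i]\le\E[S_i]$ for $i\in N$. Every $A\in\Q_\Delta(F)$ satisfies $A_i\le F_i$ and $\nap/\Delta\le\sum_{i\in N}F_i/B$. The last bound does not depend on $\Delta$ or $A$. Take expectations, and then average over the mixture defining the scenario.

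\emph{Part 2.}
A report is specified by agent $i$'s list $h$, a pattern $\rho$ giving the types and positions of the other records, and the vector $x$ of their p-values. There are countably many patterns. Let $s_i(h,\rho,x)=A_i/\|A\|_1$, and define
\[
F_i(h)=\frac B\Delta\,\sup_\rho\ \operatorname*{ess\,sup}_x\ s_i(h,\rho,x),
\]
where the essential supremum is taken under Lebesgue measure. This function is measurable, since the essential supremum is a limit of $L^n$ norms. It is monotone if $s_i$ is.

To prove safety, consider the state in which $i$ is null and every other agent has density $2(1-p)$ for every design. Run any one-agent strategy to obtain $h$, and fix $\epsilon>0$. Choose the first pattern $\rho$ for which $s_i(h,\rho,x)>\Delta F_i(h)/B-\epsilon$ on a set of $x$ of positive measure. Let the other agents draw fresh vectors until one falls in this set, and submit the resulting report. Here $\nap=s_i$ and $S_N=S_i$. The assumed bound gives $\Delta\E_0[F_i]/B-\epsilon\le\Delta\E_0[S_i]/B$. Letting $\epsilon\to0$ shows that $F_i$ is safe.

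In any state, only countably many reports can be assembled from the streams, and the p-values in each have a joint density. By Fubini's theorem, almost surely all of these reports satisfy $s_i\le\Delta F_i/B$ for every $i$. This is membership in $\Q_\Delta(F)$.

\emph{Part 3.}
For the lone agent's report, put $F=\sup_\Delta(B/\Delta)\ind{A(\calM_\Delta)\ne0}$. Post-hoc risk safety gives $\E_0[F]\le B$ whenever $\E_0[S]\le B$. If instead $B<\E_0[S]<\infty$, running the strategy with probability $B/\E_0[S]$ is affordable, and so $\E_0[F]\le\E_0[S]$. In all cases $\E_0[F]\le y_-+\E_0[S]$, where $y_-=B/\Delta_0\ge c$. Funding at level $\Delta$ implies $F\ge B/\Delta$. Part 3 of Theorem~\ref{thm:price} now applies with $y_+=Ky_-$.
\end{proof}

\section{Additional Results: Break-Even Scenarios}\label{app:even}

Equilibria satisfy more than affordability: the agents \emph{break even}, in the sense that $\E[S]\le\E\|A\|_1$. Requiring NAR control only in such scenarios barely changes the answer, provided conclusive evidence can win the budget. Suppose some design $d_0$ costs exactly $c_0<B$. Call a mechanism \emph{open} if, for every agent $j$, its allocation on the one-record report $(j,d_0,p)$ tends to $B$ as $p\to0$.

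\begin{proposition}
Let $\Delta<1$ and $y=c_0+(B-c_0)/\Delta$. The single-result mechanism with thresholds $c_d/y$ satisfies \eqref{eq:nd}, and has $\E[\nap]\le\Delta$ in every break-even scenario. It dominates, in the sense of \eqref{eq:dom}, every open mechanism with the latter property.
\end{proposition}

\begin{proof}
Null deterrence holds because $y\ge B$. In a break-even scenario, let $Br$ and $Br'$ be the expected allocations to null and non-null agents. Then $r=\E[\nap]$ and $r+r'\le1$. A union bound gives $\E[S_N]\ge yr$, and non-null agents spend at least $c_0r'$ in expectation. Hence $yr+c_0r'\le B(r+r')$. Using $r'\le1-r$ gives $(y-c_0)r\le B-c_0$, that is, $r\le\Delta$.

Now let $\calM$ be an open mechanism with the stated property. By Proposition~\ref{prop:sim}, it suffices to show that $(y/B)\|A\|_1$ is safe. If it is not, then with everyone null some strategy has expected allocation $v$ and expected spending $s<vy/B$. We may assume that it uses only agents $1,\dots,n$. Indeed, abandoning it when it calls on any other agent preserves the strict inequality for large $n$. Its probability $a$ of being funded is at least $v/B$, so
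\[
\frac{s-v}{a}<y-B=\frac{(1-\Delta)(B-c_0)}{\Delta}.
\]
Repeat this strategy as in the proof of Theorem~\ref{thm:one}, so that it produces a funded report with any prescribed probability $r\in[0,1]$. On giving up, let agent $n+1$ run design $d_0$ once and submit that record alone. Make this agent non-null, with p-values so concentrated near zero that its expected allocation is at least $B-\delta$. Then $\E[\nap]=r$, and the expected total profit is at least
\[
(1-r)(B-c_0-\delta)-r\,\frac{s-v}{a}.
\]
This expression is positive at $r=\Delta$ and $\delta=0$. It therefore remains positive for some $r>\Delta$ and $\delta>0$, which is a contradiction.
\end{proof}

\end{document}
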